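# Minimax estimation of a baseline zone without shape restrictions, for cusps of order at least two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of the set on which a regression function $\mu$ of $d$ covariates equals its baseline value $\tau\le\mu$, from $n$ observations on a grid with independent sub-Gaussian errors. The set is not assumed to be convex or to have a smooth boundary. We assume instead that $\mu$ has a "cusp" of order $k\ge2$: near the baseline level, $\Delta\mu=k(k-1)f\,(\mu-\tau)^{1-2/k}1(\mu>\tau)$ for an unknown positive $f$ of Hölder smoothness $s>0$. For one covariate and integer $k$, this follows from the usual cusp condition with a Hölder $k$-th derivative. For several covariates it covers obstacle and dead-core problems, and it allows singular zones. We show that the minimax rate for the volume of the symmetric difference, in an interior window, is $n^{-(s+1)/(2s+2k+d)}$. If the volume of the zone is bounded below and $(k,s)$ lies in a known compact range, this rate is attained without knowledge of $\tau$ or $k$, and for $d\ge2$ also without knowledge of $s$, with no logarithmic loss. The order two is critical: for $3/2<k<2$ the minimax rate is no faster than $n^{-1/(4k-4)}$, even when $f$ is a known constant. The upper bounds rest on a Lipschitz stability inequality for zero sets.

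**AMS subject classifications:** Primary 62G05, 62G20; secondary 35R35.

**Keywords and phrases:** Adaptive estimation, baseline value, cusp, free boundary, minimax rate, set estimation.

## 1. Introduction

Suppose that responses follow the model $Y=\mu(x)+\epsilon$, where $x$ ranges over $[0,1]^d$ and the continuous function $\mu$ never falls below a baseline value $\tau$. Our target is the *baseline zone* $S=\{x:\mu(x)=\tau\}$.

For $d=1$ and $S=[0,t_0]$, Mallik, Banerjee and Sen (2013) showed that the $p$-value procedure of Mallik et al. (2011) locates $t_0$ at the rate $n^{-1/(2k+1)}$. They assume a cusp of known order $k$: the first $k-1$ derivatives of $\mu$ vanish at $t_0$, while $\mu^{(k)}$ is continuous to the right of $t_0$ and has a positive limit there. They pointed to the multidimensional problem, asked for adaptation to $k$, and observed that the faster rate of Neumann (1997) needs a smoother $\mu^{(k)}$. This paper treats these three matters together.

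In one dimension, the minimax theory for a jump in a derivative of known order is due to Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). Bengs and Holzmann (2019) construct adaptive confidence sets, and gradual changes are studied by Vogt and Dette (2015) and Hušková, Neumeyer and Selk (2026). In several dimensions, sharp rates have typically been derived from a geometric assumption on the unknown set. Examples are a smooth boundary (Korostelëv and Tsybakov, 1993; Mammen and Tsybakov, 1995; Tsybakov, 1997) and convexity (Goldenshluger and Zeevi, 2006). The closest statistical work is Mallik, Banerjee and Woodroofe (2013), on convex baseline zones in the plane.

We start from the observation that a cusp can be described without mentioning the threshold. If $u=\mu-\tau$ has a cusp of order $k\ge2$ at $t_0$, then $u''/u^{1-2/k}$ is continuous and bounded away from zero just to the right of $t_0$. In any dimension, we therefore ask that

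$$\Delta u=k(k-1)\,f\,u^{1-2/k}\,1(u>0)\tag{1.1}$$

wherever $u$ is small, for some unknown positive $f$ of smoothness $s$. For $k=2$ this is the obstacle problem, and $S$ is a contact set or a stopping region for Brownian motion. For $k>2$ it is the equation of Alt and Phillips (1986), and $S$ is the dead core of a reaction–diffusion system. Such sets can have pinch points and arbitrarily thin parts.

We show that for $k\ge2$ and $s>0$ the minimax rate under (1.1), for the volume of the symmetric difference in an interior window, is

$$r_n(k,s)=n^{-(s+1)/(2s+2k+d)}.\tag{1.2}$$

The lower bound uses only small perturbations of a half-space, so the singular zones cost nothing in rate. For $d=1$, (1.2) gives the exponent of Mallik, Banerjee and Sen as $s\downarrow0$ and that of Neumann at $s=1$.

The difficulty is that thresholding an estimate of $u$ with error $\varepsilon$ locates the boundary only to within $\varepsilon^{1/k}$. We prove that the zero sets of two solutions of (1.1) differ by a volume that is *linear* in the distance between the solutions and between their coefficients. For $k=2$, linear stability is classical (Rodrigues, 1987; Blank, 2001; Blank and LeCrone, 2018). We have not found it in the literature for $k>2$. Nor do we know of a minimax theory for (1.1) for any $k$ when $d\ge2$; Cârstea et al. (2026) study identification from noiseless boundary data.

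Section 2 describes the estimator and the assumptions. Section 3 gives the upper and lower bounds when $\tau$, $k$ and $s$ are known, and Section 4 dispenses with this knowledge. Section 5 shows what goes wrong below order two, and Section 6 lists open problems. The stability inequality is proved in the Appendix.

## 2. The method

Let $n=N^d$ and let $x_1,\dots,x_n$ enumerate $\{1/N,2/N,\dots,1\}^d$. We observe

$$Y_i=\tau+u(x_i)+\epsilon_i,\qquad 1\le i\le n,$$

so that $S=\{u=0\}$. Fix a closed cube $D\subset(0,1)^d$. Writing $|\cdot|$ for Lebesgue measure, we use the loss

$$\lambda(\hat S,S)=|(\hat S\triangle S)\cap D|.$$

Let $h$ be a dyadic bandwidth, that is, a negative power of 2. For $z\in h\mathbb Z^d$, define the *cell* $R_z=z+[0,h)^d$ and the *window* $W_z=z+[-4h,4h)^d$. Only cells that meet $D$ are considered. For a function $w$ on the design points, put

$$\|w\|_z=\frac1{nh^d}\max_R\Big|\sum_{x_i\in R}w(x_i)\Big|,$$

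where $R$ runs over the half-open dyadic cubes in $W_z$ with side between $1/N$ and $h$. Residual criteria of this multiresolution type are standard; see, for example, Davies and Kovac (2001).

Let $\mathcal U$ be the class of functions specified in Section 2.1. For each cell, choose $\hat u_z\in\mathcal U$ with

$$\|Y-\tau-\hat u_z\|_z<\inf_{w\in\mathcal U}\|Y-\tau-w\|_z+1/n.\tag{2.1}$$

For measurability, we take the first such member of a fixed countable subset of $\mathcal U$ that is dense in the uniform norm. The estimator patches together the zero sets of these local fits:

$$\hat S=\bigcup_z\big(R_z\cap\{\hat u_z=0\}\big).\tag{2.2}$$

### 2.1. Basic assumptions

1. The function $u$ belongs to the class $\mathcal U=\mathcal U(k,s,L)$, with $L\ge1$, defined as follows.

   (a) $u$ is nonnegative and $L$-Lipschitz on $[0,1]^d$.

   (b) Equation (1.1) holds in the sense of distributions on $\{x\in(0,1)^d:u(x)<1/L\}$, for some $f\ge1/L$ with Hölder norm $\|f\|_{C^s([0,1]^d)}\le L$. For integer $s$, the norm controls the Lipschitz constants of the derivatives of order $s-1$.

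2. The errors are independent, and $E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$.

3. Except in Section 5, $k\in[2,\bar k]$ and $s\in[\underline s,\bar s]$, where $0<\underline s\le1$. The order $k$ need not be an integer.

The quantities $d,D,\sigma,L,\bar k,\underline s,\bar s$ are treated as known. Unless stated otherwise, the positive constants $c$ and $C$, and the meaning of "large $n$", depend only on them.

**Remark 1.** If $g$ is smooth and $\nabla g\ne0$, then $u=g_+^k$ satisfies (1.1) with

$$f=|\nabla g|^2+\frac{g\,\Delta g}{k-1},\tag{2.3}$$

which is positive near $\{g=0\}$. The class also contains singular examples. Let $\varphi(x_1,\dots,x_{d-1})\ge0$ be smooth with small $C^3$ norm. Then $(|x_d-1/2|-\varphi)_+^k$ lies in $\mathcal U(k,1,L)$ for large $L$, again by (2.3). Its zone is pinched along $\{\varphi=0\}$, which can be any closed set. Schaeffer (1977) gives singular examples with $k=2$ and $f\in C^\infty$.

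**Comparison with existing approaches.** For convex planar zones, Mallik, Banerjee and Woodroofe (2013) obtain the rate $n^{-1/(2k+2)}$ in regression and $n^{-2/(4k+3)}$ with replicated responses. For $d=2$, the rate (1.2) is faster than the first for every $s>0$, and faster than the second for $s>1/(4k-1)$. The two models are not nested, since those authors need only a lower bound on the growth of $u$ while we need no convexity. When $d\ge3$ and $s$ is large, $r_n(k,s)$ is of smaller order than the grid spacing $n^{-1/d}$.

## 3. Main results

In this section $\tau$, $k$ and $s$ are known.

### 3.1. Rate of convergence

The main step is deterministic. We allow two different orders because this is needed in Section 4.

**Theorem 1.** *Let $A\ge1$, and let the constants depend also on $A$. Let $u_1\in\mathcal U(k,s,L)$ and $u_2\in\mathcal U(k',s,L)$, with $k,k'\in[2,\bar k]$, have zero sets $S_1$ and $S_2$. Suppose that $h\le c$, $nh^d\ge C$ and $h^{|k-k'|}\ge1/A$.*

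*(a) For every cell,*

$$|(S_1\triangle S_2)\cap R_z|\le Ch^d\Big\{h^{-k}\|u_1-u_2\|_z+h^s+\frac1{nh^d}\Big\}.$$

*(b) There is a set $\mathcal B$ of at most $Ch^{1-d}$ indices, determined by $u_1$, $k$ and $h$, with the following property. If $z\notin\mathcal B$, then $R_z$ is either contained in $S_1$ or disjoint from it, and $S_1\cap R_z=S_2\cap R_z$ whenever $\|u_1-u_2\|_z\le ch^k$.*

The proof occupies the Appendix.

**Theorem 2.** *Let Assumptions 1–3 hold and let $h$ be within a factor 2 of $n^{-1/(2s+2k+d)}$. For large $n$, the estimator (2.2) satisfies*

$$\sup_{u\in\mathcal U(k,s,L)}E\lambda(\hat S,S)\le C\,r_n(k,s).$$

*Proof.* Put $Z_z=\sqrt{nh^d}\,\|\epsilon\|_z$. A window contains $8^d2^{jd}$ dyadic cubes of side $2^{-j}h$. If this side is at least $1/N$, each cube holds at most $2^d2^{-jd}nh^d$ design points. Hence, for $t\ge1$,

$$P(Z_z>t)\le C\sum_{j\ge0}2^{jd}\exp(-c2^{jd}t^2)\le Ce^{-ct^2}.\tag{3.1}$$

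By (2.1), and since $(nh^d)^{-1/2}\asymp h^{k+s}$,

$$\|\hat u_z-u\|_z\le2\|\epsilon\|_z+1/n\le Ch^{k+s}(1+Z_z).$$

With probability at least $1-n^{-2}$, every $Z_z$ is at most $\log n$, and the last bound is then $o(h^k)$. On this event, Theorem 1 with $u_1=u$ and $u_2=\hat u_z$ gives

$$\lambda(\hat S,S)\le Ch^{d+s}\sum_{z\in\mathcal B}(1+Z_z).\tag{3.2}$$

The right side has expectation at most $Ch^{s+1}\le Cr_n(k,s)$, and the loss never exceeds 1. □

**Remark 2.** This proof uses independence only through (3.1). Theorem 2 therefore also holds for centered stationary Gaussian errors with a bounded spectral density.

### 3.2. Minimaxity

**Theorem 3.** *Let Assumption 3 hold, let $L\ge2\bar k$, and let the errors be i.i.d. $N(0,\sigma^2)$. For large $n$, every estimator $\tilde S$ satisfies*

$$\sup_{u\in\mathcal U(k,s,L)}E\lambda(\tilde S,S)\ge c\,r_n(k,s).$$

*Proof.* Let $h=n^{-1/(2s+2k+d)}$, and let $t^*$ be the last coordinate of the center of $D$. Choose $M\ge ch^{1-d}$ disjoint balls $B_h(z_j)\subset D$ centered on $\{x_d=t^*\}$. Let $\psi\ge0$ be smooth, compactly supported in the unit ball, and equal to 1 on $B_{1/2}(0)$. For $\omega\in\{0,1\}^M$ and a small constant $a>0$, put

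$$g_\omega(x)=x_d-t^*+ah^{s+1}\sum_j\omega_j\,\psi\Big(\frac{x-z_j}h\Big),\qquad u_\omega=(g_\omega)_+^k.$$

The coefficient (2.3) equals 1 outside the balls. In the $j$-th ball it equals $1+\omega_jah^s\Psi((x-z_j)/h)$, where

$$\Psi(y)=2\partial_d\psi+\frac{y_d\Delta\psi}{k-1}+ah^s\Big(|\nabla\psi|^2+\frac{\psi\Delta\psi}{k-1}\Big).$$

The derivatives of $\Psi$ are bounded uniformly in $h$, so $\|f-1\|_{C^s}\le Ca$. Thus $u_\omega\in\mathcal U(k,s,L)$ for small $a$.

The part of the zone in the $j$-th ball depends only on $\omega_j$. Changing $\omega_j$ alters it by a set of volume at least $cah^{s+d}$. The same change alters $u_\omega$ by at most $Cah^{s+k}$, at no more than $Cnh^d$ design points, so the Kullback–Leibler divergence is at most $Ca^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by $cMh^{s+d}\ge ch^{s+1}$. □

## 4. The case of unknown $\tau$, $k$ and $s$

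**Theorem 4.** *Let Assumptions 1–3 hold, and suppose that $|S\cap D|\ge1/L$. For large $n$, the bound $E\lambda(\hat S,S)\le Cr_n(k,s)$ is attained, uniformly in $\tau$, $k$, $s$ and $u$,*

*(a) for every $d\ge1$, by an estimator that uses $s$ but not $\tau$ or $k$;*

*(b) for every $d\ge2$, by an estimator that uses none of $\tau$, $k$ and $s$.*

The lower bound on $|S\cap D|$ serves only to estimate $\tau$, and can be dropped when $\tau$ is known.

*Proof.* Each exceptional event below has probability at most $n^{-2}$, and there are $O(\log n)$ of them. They contribute $O(1/n)$ to the risk, and we work outside them. Choose $L'$ so that $\mathcal U(k,s,L)\subset\mathcal U(k,t,L')$ whenever $\underline s\le t\le s\le\bar s$.

*Estimating $\tau$.* Use cells of dyadic side $\asymp1/\log n$, and let $\hat\tau$ be the smallest cell average of the responses. By Theorem 1(b), the cells that meet $S$ without lying in it have total volume $O(1/\log n)$. Hence some cell lies in $S$. Since $u\ge0$, the error $|\hat\tau-\tau|$ is at most the largest absolute cell average of the errors. Therefore

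$$|\hat\tau-\tau|\le n^{-1/2}(\log n)^{d+1}.\tag{4.1}$$

*Estimating $k$.* Partition $[0,1)^d$ into dyadic cubes of side $\asymp n^{-1/(2d)}$. Choose $\check k\in[2,\bar k]$ and $\check u\in\mathcal U(\check k,\underline s,L')$ to minimize, within $1/n$, the largest absolute average of $Y_i-\hat\tau-\check u(x_i)$ over these cubes. The averaged errors are $O(n^{-1/4}\log n)$, and both $u$ and $\check u$ are Lipschitz. Consequently

$$\sup|\check u-u|\le n^{-1/(5d)}=o(r^{\bar k}),\qquad\text{where } r=n^{-1/(6d\bar k)}.$$

Let $D_1$ be the slightly enlarged copy of $D$ fixed in the Appendix. If $\check u>r^{\bar k}$ throughout $D_1$, then $S\cap D$ is empty, and we report $\emptyset$. If $\check u<r^{\bar k}$ throughout $D_1$, then $D\subset S$ by (A.7), and we report $D$.

Otherwise $\check u(x)=r^{\bar k}$ at some $x\in D_1$, and so $0<u(x)\le2r^{\bar k}$. By Lemma 1 and (A.7), the suprema of $u$ and $\check u$ over $B_r(x)$ have exact orders $r^k$ and $r^{\check k}$. These suprema differ by $o(r^{\bar k})$. Hence $r^k\asymp r^{\check k}$, that is, $|\check k-k|\le A_0/\log n$ for a constant $A_0$.

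*Part (a).* For $t\in[\underline s,\bar s]$, let $\hat S(t)$ be the estimator (2.2) with three changes. We use $\hat\tau$ for $\tau$, take $h$ within a factor 2 of $n^{-1/(2t+2\check k+d)}$, and fit over the union of the classes $\mathcal U(k',t,L')$ with $k'\in[2,\bar k]$ and $|k'-\check k|\le A_0/\log n$.

Suppose that $t\le s$. Then $u$ lies in this union, and $h$ is one of boundedly many nonrandom dyadic numbers of order $n^{-1/(2t+2k+d)}$. Every competitor satisfies $h^{|k'-k|}\ge e^{-2A_0}$. By (4.1), the use of $\hat\tau$ changes the criterion by $o((nh^d)^{-1/2})$. Thus (3.2) holds for $\hat S(t)$, with $t$ in place of $s$. Taking $t=s$ and summing the expectations over the possible bandwidths proves (a).

*Part (b).* Fix one of these bandwidths and split $\mathcal B$ into $8^d$ groups according to $z/h$ modulo 8. Within a group the windows are disjoint, so the $Z_z$ are independent, and $Ee^{Z_z}\le C$ by (3.1). Markov's inequality gives

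$$P\Big(\sum_{z\in\mathcal B}Z_z>Ch^{1-d}\Big)\le8^d\exp(-h^{1-d}),$$

which is below $n^{-2}$ when $d\ge2$.

Let $s_j=\underline s+j/\log n$, $j\ge0$, run through $[\underline s,\bar s]$. By (3.2), there is a constant $C_1$ such that $\lambda(\hat S(s_j),S)\le C_1r_n(\check k,s_j)$ for all $s_j\le s$. Following Lepski (1990), let $\hat\jmath$ be the largest $j$ such that

$$\lambda\big(\hat S(s_j),\hat S(s_i)\big)\le2C_1r_n(\check k,s_i)\qquad\text{for all }i\le j.$$

Since $r_n(\check k,\cdot)$ is decreasing, the largest index $j^*$ with $s_{j^*}\le s$ has this property. Hence $\hat\jmath\ge j^*$, and

$$\lambda(\hat S(s_{\hat\jmath}),S)\le3C_1r_n(\check k,s_{j^*})\le Cr_n(k,s).\qquad\square$$

## 5. Cusps of order less than two

The class $\mathcal U(k,s,L)$ makes sense for all $k>1$, and one might expect a sharper cusp to be easier to locate. This fails just below $k=2$, because a function that narrowly misses the baseline can imitate one with a thin zone.

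**Theorem 5.** *Let $3/2<k<2$, $s>0$, $d\ge1$ and $L\ge4$. Let $\tau$ be known and the errors i.i.d. $N(0,\sigma^2)$. With constants depending also on $k$, every estimator satisfies, for large $n$,*

$$\sup_{u\in\mathcal U(k,s,L)}E\lambda(\tilde S,S)\ge c\,n^{-1/(4k-4)}.$$

*The bound persists if $f\equiv1$ is known.*

*Proof.* Put $\kappa=k-1\in(1/2,1)$. Let $V$ solve $V''=\kappa V^{-2\kappa-1}$ with $V(0)=1$ and $V'(0)=0$. Then $V'^2=1-V^{-2\kappa}$. It follows that $1\le V(t)\le1+|t|$ and, by (2.3), that $V^k$ solves (1.1) with $f=1$. For $a\ge1$, define

$$J(a)=\int_a^\infty\big\{(1-y^{-2\kappa})^{-1/2}-1\big\}\,dy\le Ca^{1-2\kappa}.$$

Separating variables gives $V(t)=|t|-b+J(V(t))$, where $b=J(1)-1$. The integral $J(1)$ is strictly decreasing in $\kappa$ and equals 1 at $\kappa=1$, so $b>0$. Also $0\le V-(|t|-b)_+\le J(V)$, whence

$$0\le V^k-(|t|-b)_+^k\le kV^\kappa J(V)\le C(1+|t|)^{1-\kappa}.$$

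Let $t=x_d-t^*$ as in the proof of Theorem 3, and let $m=n^{-1/(4\kappa)}$. Both

$$u_1=(|t|-bm)_+^k\qquad\text{and}\qquad u_2=m^kV(t/m)^k$$

belong to the class with $f=1$. They satisfy $|u_1-u_2|\le Cm^{2\kappa}=Cn^{-1/2}$, so the Kullback–Leibler divergence is bounded. The first zone is a slab of width $2bm$ and the second is empty. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. □

Thus Theorem 2 fails for each $k\in(3/2,2)$ once $s$ is large. At $k=2$ the minimax exponent tends to $1/2$ as $s\to\infty$. For $k<2$ it is bounded, for all $s$, by a number that tends to $1/4$ as $k\uparrow2$.

## 6. Conclusion

For $k\ge2$, the cusp condition (1.1) replaces assumptions on the shape of the baseline zone, and $k$ need not be known. Three questions remain open.

**Orders below two.** Theorem 5 is only a lower bound. We have not determined the minimax rate for $1<k<2$, and the kink $k=1$ lies outside (1.1).

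**Computation.** The fit (2.1) ranges over an infinite-dimensional nonconvex class, and the constants in Section 4 are not explicit. For fixed $k$, $f$ and boundary values, (1.1) is the Euler equation of a convex functional. This may lead to a fast algorithm.

**Limit distributions.** A limit law for the estimated boundary near a point where $\partial S$ is smooth would be a first step toward pointwise confidence intervals.

## Appendix A

Fix closed cubes $D\subset D_1\subset D_2\subset(0,1)^d$, each lying in the interior of the next. Write $p=1-2/k\in[0,1)$ and $\beta(t)=t^p1(t>0)$. The function $\beta$ is nondecreasing and concave on $[0,\infty)$, which is where $k\ge2$ matters.

We use standard elliptic theory (Gilbarg and Trudinger, 1983). In particular, if $w$ is continuous and $\Delta w$ is bounded on a ball $B_{2r}$, then

$$\sup_{B_r}|\nabla w|\le C\Big(r^{-1}\sup_{B_{2r}}|w|+r\sup_{B_{2r}}|\Delta w|\Big).\tag{A.1}$$

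If also $w\ge0$, Harnack's inequality states that $\sup_{B_r}w\le C(\inf_{B_r}w+r^2\sup_{B_{2r}}|\Delta w|)$. The inequality of Kato (1972) states that $\Delta w_+\ge1(w>0)\Delta w$ as distributions, whenever $w$ and $\Delta w$ are locally integrable.

Where $u>0$ and (1.1) holds with Hölder $f$, the root $v=u^{1/k}$ is $C^2$ and satisfies

$$v\,\Delta v=(k-1)\,\delta,\qquad\delta:=f-|\nabla v|^2.\tag{A.2}$$

Consequently, for every real $a$,

$$\Delta v^a=v^{a-2}\{a(a-1)f+a(k-a)\delta\}.\tag{A.3}$$

### A.1. A gradient bound

For constant coefficients, bounds of the following type go back to Modica (1985) and Alt and Phillips (1986). We need one for Hölder coefficients.

**Lemma 1.** *There is a constant $\alpha\in(0,1]$ such that, for $u\in\mathcal U(k,s,L)$, the function $v=u^{1/k}$ is $C$-Lipschitz on $D_2$ and satisfies $\delta\ge-Cv^\alpha$ on $D_2\cap\{0<u<1/L\}$.*

*Proof.* Where $u\ge1/(2L)$, both claims follow from Assumption 1(a). So let $x_0\in D_2$ with $0<u(x_0)<1/(2L)$. For a constant $r_0\le1$, equation (1.1) holds and $u\le1$ on $B_{3r_0}(x_0)$.

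*Step 1: a bounded gradient.* Fix $x\in B_{2r_0}(x_0)$ with $u(x)>0$, and put $m(r)=\sup_{B_r(x)}u/(u(x)+r^k)$ for $r\le r_0$. Since $r^2\le(u(x)+r^k)^{1-p}$, Harnack's inequality gives

$$m(r)\le C\{1+m(2r)^p\},\qquad r\le r_0/2.$$

As $m(r_0)\le C$ and $p\le1-2/\bar k$, the function $m$ is bounded along the radii $2^{-j}r_0$, and hence on $(0,r_0]$. Applying (A.1) on the ball of radius $r_0v(x)$ gives $|\nabla u(x)|\le Cv(x)^{k-1}$. Thus $|\nabla v(x)|\le C_0$ for a constant $C_0$, which proves the Lipschitz claim.

*Step 2: a contraction.* Let $g=(|\nabla v|^2-f)_+$ and $\rho=\min\{r_0/2,1/(4C_0)\}$. We claim that, for a constant $\theta<1$,

$$g(x)\le\theta\sup_{B_{\rho v(x)}(x)}g+Cv(x)^{\underline s}\qquad\text{if }x\in B_{r_0}(x_0),\ v(x)>0.\tag{A.4}$$

Replace $v$ by $y\mapsto v(x+v(x)y)/v(x)$. This preserves (A.2) and the size of the gradient. On $B_{2\rho}(0)$ we now have $1/2\le v\le3/2$ and $|f-f(0)|\le\omega$, where $\omega=Cv(x)^{\underline s}$. Since $g$ is bounded, we may assume that $\omega$ is small.

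The functions $u\pm C\omega(4\rho^2-|y|^2)$ are a positive supersolution and subsolution of (1.1) with the constant coefficient $f(0)$. Hence that equation has a smooth solution $\tilde u=\tilde v^k$ between them. Both $u-\tilde u$ and $\Delta(u-\tilde u)$ are $O(\omega)$. By (A.1), $\tilde g=|\nabla\tilde v|^2-f(0)$ is within $C\omega$ of $|\nabla v|^2-f$ on $\bar B_\rho(0)$.

Combining $\Delta\tilde g\ge2\nabla\tilde v\cdot\nabla\Delta\tilde v$ with $\Delta\tilde v=-(k-1)\tilde g/\tilde v$, we find

$$\mathcal A\tilde g:=\Delta\tilde g+\frac{2(k-1)}{\tilde v}\nabla\tilde v\cdot\nabla\tilde g\ \ge\ \frac{2(k-1)|\nabla\tilde v|^2}{\tilde v^2}\,\tilde g.$$

The right side is at least $c\tilde g$ wherever $\tilde g>0$. Suppose that $M=\max_{\bar B_\rho}\tilde g$ is positive, and put $\psi=M\{\theta+(1-\theta)|y|^2/\rho^2\}$. For $\theta$ close to 1 we have $\mathcal A\psi\le C(1-\theta)M<c\theta M$. So $\tilde g-\psi$ has no positive interior maximum, and it is nonpositive on the boundary. Hence $\tilde g(0)\le\theta M$. This gives (A.4), which is immediate if $M\le0$.

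*Step 3: iteration.* Let $t=v(x_0)$, and let $J$ be the largest integer with $2^Jt\le1$. Points reached from $x_0$ by $j\le J$ applications of (A.4) satisfy $0<v\le2^jt$ and lie within $\rho2^jt<r_0$ of $x_0$. Choose $\alpha\in(0,\underline s]$ with $2^\alpha\theta<1$. Then

$$g(x_0)\le C\theta^J+C\sum_{j<J}\theta^j(2^jt)^\alpha\le Ct^\alpha.\qquad\square$$

### A.2. Normalized solutions

Let $Q_r=(-r,r)^d$. We call $v$ a *$\Lambda$-solution of order $k$ with coefficient $f$* if the following hold:

- $v$ is continuous on $\bar Q_4$, and $0\le v\le\Lambda$;
- $f$ is measurable, and $1/\Lambda\le f\le\Lambda$;
- on $Q_4\cap\{v>0\}$, the function $v$ is $C^2$ and satisfies (A.2) with $\delta\ge-\Lambda v^\alpha$.

In statements about $\Lambda$-solutions, constants may depend on $\Lambda$. Such a $v$ is $C$-Lipschitz and satisfies $|\Delta v|\le C/v$ where it is positive.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$, and put $\chi_\eta=\chi(v/\eta)$. Then

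$$|\nabla\chi_\eta|\le C/v,\qquad|\Delta\chi_\eta|\le C/v^2.\tag{A.5}$$

Both functions vanish outside $\{\eta\le v\le2\eta\}$, whose measure tends to 0 with $\eta$. Multiplying test functions by $\chi_\eta$ and letting $\eta\to0$ shows that $u=v^k$ satisfies (1.1) on all of $Q_4$.

The next two properties are classical under stronger conditions on the coefficient (Caffarelli, 1981; Phillips, 1983).

**Lemma 2.** *Let $v$ be a $\Lambda$-solution and let $B_{2r}(y)\subset Q_4$.*

*(a) If $v(y)>0$, then $\sup_{B_r(y)}v\ge cr$.*

*(b) For every $t>0$, $|\{0<v<t\}\cap B_r(y)|\le Ctr^{d-1}$.*

*Proof.* (a) For small $c$, the function $\bar u=(c|\cdot-y|)^k$ satisfies $\Delta\bar u\le k(k-1)\Lambda^{-1}\bar u^p$. Hence $u-\bar u$ is subharmonic where it is positive. It is positive at $y$, so it is positive somewhere on $\partial B_r(y)$.

(b) Let $H(v)=(v^2+t^2)^{1/2}$. On $\{v>0\}$,

$$\Delta H(v)=H''f+\{(k-1)H'/v-H''\}\,\delta.$$

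The expression in braces lies in $[0,\bar k/v]$. Also $H''\ge0$, with $H''\ge1/(3t)$ for $v<t$. Put $b=\alpha/2$. By (A.3), $\Delta v^{1+b}\ge cv^{b-1}-Cv^{\alpha-1}$. Since $b<\alpha$, the function $G(v)=H(v)+v^{1+b}$ satisfies

$$\Delta G(v)\ge\frac ct\,1(v<t)-C\qquad\text{on }\{v>0\}.\tag{A.6}$$

Let $\zeta$ be a cutoff supported in $B_{2r}(y)$ and equal to 1 on $B_r(y)$. We have $|\nabla G(v)|\le C$ and $\nabla G(v)\cdot\nabla\chi_\eta\ge0$. Integration by parts therefore gives

$$\int\zeta\chi_\eta\,\Delta G(v)\le C\int|\nabla\zeta|\le Cr^{d-1}.$$

Insert (A.6) and let $\eta\to0$. □

Now let $u\in\mathcal U(k,s,L)$ and $x\in D_1$. By Lemma 1, for a small constant $h_0$ the function $v(x+h_0\,\cdot)/h_0$ is either at least 1 on $Q_4$ or a $C$-solution. Lemma 2 and a finite covering yield

$$\sup_{B_r(x)}v\ge cr\qquad\text{if }x\in D_1,\ v(x)>0,\ r\le h_0,\tag{A.7}$$

$$|\{0<v<t\}\cap D_1|\le Ct\qquad\text{for all }t>0.\tag{A.8}$$

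### A.3. Lipschitz stability of the zero set

**Proposition 1.** *Let $v_1,v_2$ be $\Lambda$-solutions of the same order $k\in[2,\bar k]$, with coefficients $f_1,f_2$ and zero sets $S_1,S_2$. Put $u_j=v_j^k$. Then*

$$|(S_1\triangle S_2)\cap Q_1|\le C\int_{Q_2}\big(|u_1-u_2|+|f_1-f_2|\big).$$

*Proof.* By symmetry it suffices to treat $S_2\setminus S_1$. Write $v=v_1$, $\delta=f_1-|\nabla v|^2$, $\nu=k-2$ and $w=(u_1-u_2)_+$. On $\{v>0\}$, consider the linearization of (1.1) at $u_1$,

$$\mathcal L=\Delta-k(k-1)f_1\beta'(u_1)=\Delta-(k-1)(k-2)f_1v^{-2}.$$

By concavity, $\beta(u_1)-\beta(u_2)-\beta'(u_1)(u_1-u_2)$ is nonnegative. On $S_2$ it equals $(2/k)v^\nu$. Where $u_1>u_2$ we also have $\beta(u_2)\le v^\nu$. Kato's inequality thus gives

$$\mathcal Lw\ge v^\nu\big\{c\,1_{S_2}-C|f_1-f_2|\big\}\qquad\text{on }\{v>0\}.\tag{A.9}$$

We shall test this against a function of size $v^{-\nu}$, which cancels the vanishing weight.

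Let $b=\alpha/2\le1/2$ and $\phi=v^{-\nu}(1+\nu v^b)$. By (A.3),

$$\mathcal Lv^a=v^{a-2}\{(a+k-2)(a-k+1)f_1+a(k-a)\delta\}.$$

Taking $a=-\nu$ and $a=b-\nu$, we obtain

$$\mathcal L\phi=-\nu v^{-k}\Big[b(2k-3-b)f_1v^b+\big\{2(k-1)-(b-\nu)(2k-2-b)v^b\big\}\delta\Big].$$

For $v\le1$, the expression in braces lies in $[0,C]$. Moreover $2k-3-b\ge1/2$ and $\delta\ge-\Lambda v^{2b}$. Hence there is a constant $v_0\in(0,1]$ such that, for $0<v\le v_0$,

$$\mathcal L\phi\le-c\nu v^{b-k},\qquad|\nabla\phi|\le C\nu v^{1-k},\qquad\phi\le C+C\nu v^{1-k}.$$

The last bound uses $v^{-\nu}-1\le\nu v^{-\nu-1}$.

Let $\xi$ be a smooth cutoff with $0\le\xi\le1$, compactly supported in $Q_2$ and equal to 1 on $Q_1$. Put $\zeta=\xi^m$ for a fixed integer $m\ge4\bar k+2$. For $0<v\le v_0$, the preceding bounds give

$$\mathcal L(\zeta\phi)\le C+\nu\,\xi^{m-2}v^{-k}\big(Cv-c\,\xi^2v^b\big).$$

The last factor is positive only if $\xi^2\le Cv^{1/2}$, and in that case $\xi^{m-2}v^{-k}\le C$. For $v>v_0$, all the terms of $\mathcal L(\zeta\phi)$ are bounded. Therefore $\mathcal L(\zeta\phi)\le C$ throughout $\{v>0\}$.

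Now test (A.9) against $\chi_\eta\zeta\phi$, which is nonnegative, $C^2$ and compactly supported in $Q_2\cap\{v>0\}$. By (A.5),

$$\mathcal L(\chi_\eta\zeta\phi)\le C+Cv^{-k}1(\eta\le v\le2\eta).$$

Since $0\le w\le v^k$ and $1\le v^\nu\phi\le C$, we arrive at

$$c\int_{S_2}\chi_\eta\zeta\le C\int_{Q_2}\big(w+|f_1-f_2|\big)+C\,|\{\eta\le v\le2\eta\}|.$$

Letting $\eta\to0$ completes the proof. □

### A.4. From partial sums to uniform distance

Fix a translate of the lattice $\gamma\mathbb Z^d$, with $\gamma\le1$. Define $\|w\|_*=\gamma^d\max_R|\sum_{y\in R}w(y)|$, where the sum is over lattice points and $R$ runs over the dyadic cubes in $[-4,4)^d$ of side $\ell\in[\gamma,1]$. Such a cube holds between $(\ell/(2\gamma))^d$ and $(2\ell/\gamma)^d$ lattice points. Hence $\|w\|_*\le2^d\sup|w|$, and

$$\sup_R|w|\le\operatorname{osc}_Rw+(2/\ell)^d\|w\|_*.\tag{A.10}$$

**Lemma 3.** *In the setting of Proposition 1, let $w=u_1-u_2$ and $F=\sup_{Q_4}|f_1-f_2|$. Then*

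$$\sup_{Q_2}|w|\le C(\|w\|_*+F+\gamma^d).$$

*Proof.* Let $\rho(y)=\operatorname{dist}(y,\partial Q_3)$. It suffices to bound $M=\max_{\bar Q_3}\rho^d|w|$. Suppose that $M>0$ is attained at $y_0$, and put $m=|w(y_0)|$ and $r=\rho(y_0)/4$. Then $|w|\le2^dm$ on $B_{2r}(y_0)$.

Kato's inequality and the monotonicity of $\beta$ give $\Delta|w|\ge-CF$. So $m$ is at most $CF$ plus the average of $|w|$ over $B_r(y_0)$. We split this ball according to the value of $\bar v=\max(v_1,v_2)$, using a small constant $\eta$ to be fixed below.

Where $\bar v=0$, we have $w=0$. By Lemma 2(b), the set $\{0<\bar v<\eta r\}$ contributes at most $C\eta m$ to the average.

Let $\bar v(y)\ge\eta r$. Then $\bar v\ge\eta r/2$ on $B_{2c\eta r}(y)$. Concavity gives $|\beta(u_1)-\beta(u_2)|\le|w|/\bar v^2$, so $|\Delta w|\le C\{m(\eta r)^{-2}+F\}$ on that ball. By (A.1),

$$|\nabla w|\le C\{m/(\eta r)+F\}\qquad\text{on }B_{c\eta r}(y).$$

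If $\eta^2r\ge2\gamma$, apply (A.10) to the dyadic cube that contains $y$ and has side in $(\eta^2r/2,\eta^2r]$. Adding the three contributions, we get

$$m\le C\eta m+CF+C(\eta^2r)^{-d}\|w\|_*,$$

with $C$ independent of $\eta$. Fix $\eta$ with $C\eta\le1/2$. Then $M=(4r)^dm\le C(F+\|w\|_*)$.

If instead $\eta^2r<2\gamma$, then $M\le Cr^d\le C\gamma^d$. □

### A.5. Unknown coefficients and orders

**Proposition 2.** *Let $v_1,v_2$ be $\Lambda$-solutions of orders $k_1,k_2\in[2,\bar k]$, with coefficients $f_1,f_2$ and zero sets $S_1,S_2$. Put $u_j=v_j^{k_j}$ and $w=u_1-u_2$. Suppose that, on $Q_4$, $\log(f_1/f_2)$ is within $\varepsilon$ of a polynomial of degree at most $\bar s$. Then*

$$|(S_1\triangle S_2)\cap Q_1|\le C\mathcal E,\qquad\mathcal E:=\|w\|_*+\varepsilon+\gamma^d.$$

*Proof.* We may assume that $k_1\ge k_2$, that $\mathcal E$ is below a small constant, and that $S_1\triangle S_2$ contains a point $y_0\in Q_1$. Put $a_j=k_j(k_j-1)f_j$, $p_j=1-2/k_j$ and $q=p_1-p_2$. Choose a polynomial $\Pi$ of degree at most $\bar s$ with $|\log(a_1/a_2)-\Pi|\le\varepsilon$, and let $G=\sup_{Q_4}|\Pi|+|q|$. Then $G\le C$, and

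$$\sup|f_1-f_2|+|k_1-k_2|\le C(G+\varepsilon).$$

*Step 1: reduction to a common order.* Write $\delta_2=f_2-|\nabla v_2|^2$. The function $v_2$ is also a $C$-solution of order $k_1$, with coefficient

$$\tilde f_2=f_2-\frac{k_1-k_2}{k_1-1}\,\delta_2\,1(v_2>0)\ \ge\ f_2/\bar k.$$

Indeed, $\tilde f_2-|\nabla v_2|^2=\delta_2(k_2-1)/(k_1-1)$ on $\{v_2>0\}$. Both $\tilde f_2-f_2$ and $v_2^{k_1}-v_2^{k_2}$ are $O(k_1-k_2)$. Lemma 3 and Proposition 1, applied at order $k_1$, give

$$\sup_{Q_2}|w|+|(S_1\triangle S_2)\cap Q_1|\le C(\mathcal E+G).\tag{A.11}$$

It remains to prove that $G\le C\mathcal E$.

*Step 2: two balls on which both solutions are positive.* As $w$ is Lipschitz, (A.10) gives $\sup_{Q_4}|w|\le C\mathcal E^{1/(d+1)}$. One of $v_1,v_2$ vanishes at $y_0$. The other is positive there, so by Lemma 2(a) it exceeds a positive constant somewhere in $B_{1/2}(y_0)$.

Hence there is a constant $c_0\in(0,1/2)$ with the following property. For any $\eta\in(0,c_0)$, if $\mathcal E$ is small enough in terms of $\eta$, then $v_1$ takes both values $c_0$ and $\eta$ in $B_{1/2}(y_0)$. Around these two points take balls $B'$ and $B''$ of radii $cc_0$ and $c\eta$. Let $\Omega_j$ denote the union of their $j$-fold dilates. For small $c$, we have $\Omega_4\subset Q_2$, and $v_1$ stays within a factor 2 of its central value on each fourfold ball. For small $\mathcal E$, also $u_2\ge u_1/2$ on $\Omega_4$.

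Define

$$\Theta=\Pi+q\log u_1,\qquad T^2=\int_{\Omega_1}\Theta^2.$$

On $B'$ the function $\log u_1$ is bounded. Equivalence of norms on polynomials therefore gives $\sup_{Q_4}|\Pi|\le C(T+|q|)$, with $C$ independent of $\eta$. Taking root mean squares over $B''$ then gives

$$|q|\log\frac1{2\eta}\le\frac T{|B''|^{1/2}}+C(T+|q|).$$

Fix $\eta$ so that the logarithm exceeds $2C$. Then

$$G\le CT.\tag{A.12}$$

*Step 3: bounding $T$.* Subtracting the two equations on $\Omega_4$ yields

$$\Delta w=a_1u_1^{p_1}(1-e^{-\Theta})+O(|w|+\varepsilon)=\omega\,\Theta+O(|w|+\varepsilon),\tag{A.13}$$

where the function $\omega$ lies between $c$ and $C$. By (A.11) and (A.1), $|\nabla w|\le C(\mathcal E+G)$ on $\Omega_3$. For any sufficiently small dyadic $\ell\ge\gamma$, (A.10) now gives

$$\sup_{\Omega_2}|w|\le C(\ell G+\ell^{-d}\mathcal E).$$

Let $\zeta$ be a cutoff supported in $\Omega_2$ and equal to 1 on $\Omega_1$. The gradient and Laplacian of $\log u_1$ are bounded on $\Omega_2$, so $|\Theta|+|\Delta(\zeta\Theta)|\le CG$ there. Testing (A.13) against $\zeta\Theta$, we obtain

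$$T^2\le CG(\ell G+\ell^{-d}\mathcal E).$$

By (A.12), $G\le C\ell G+C\ell^{-d}\mathcal E$. Fix $\ell$ with $C\ell\le1/2$. The requirement $\ell\ge\gamma$ holds because $\gamma^d\le\mathcal E$ is small. Hence $G\le C\mathcal E$. □

### A.6. Proof of Theorem 1

Put $k_1=k$, $k_2=k'$ and $v_j=u_j^{1/k_j}$. For a given cell, define on $\bar Q_4$

$$U_j(y)=h^{-k}u_j(z+hy),\qquad V_j(y)=U_j(y)^{1/k_j}=b_j\,\frac{v_j(z+hy)}h,$$

where $b_j=h^{(k_j-k)/k_j}\in[1/A,A]$. The cell becomes $[0,1)^d\subset Q_1$, and the design becomes a lattice of spacing $\gamma=1/(Nh)$. Thus $\gamma^d=1/(nh^d)$ and $\|U_1-U_2\|_*=h^{-k}\|u_1-u_2\|_z$. By Lemma 1, each $V_j$ is $C$-Lipschitz.

Call $V_j$ *trivial* if $V_j\equiv0$ on $Q_4$ or $V_j\ge1$ on $Q_4$. If $V_j$ is not trivial, it takes a value in $(0,1)$. Then $u_j\le Ch^2<1/L$ on the window, and Lemma 1 shows that $V_j$ is a $C$-solution of order $k_j$ with coefficient $b_j^2f_j(z+h\,\cdot)$. The logarithm of this coefficient is within $Ch^s$ of its Taylor polynomial. So if neither function is trivial, Proposition 2 gives (a).

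Suppose next that one function is trivial and that the zero sets differ at a point of $Q_1$. If the trivial function is at least 1, the other vanishes at that point and is at most $1/2$ on a ball of radius $c$. If the trivial function is zero, the other is positive at that point. It is then at least $c$ on some ball of radius $c$ in $Q_4$, either by Lemma 2(a) or because it is at least 1 everywhere.

In both cases $U_1-U_2$ has constant sign and modulus at least $c$ on a dyadic cube of side at least $c\ge\gamma$. Hence $\|U_1-U_2\|_*\ge c$. This completes the proof of (a).

For (b), let $\mathcal B$ consist of the indices for which $V_1$ is not trivial. The preceding argument proves the assertions about $z\notin\mathcal B$. If $z\in\mathcal B$, the window contains a point at which $0<v_1<h$. By (A.7) and Lemma 1, there is a ball of radius $ch$, within distance $Ch$ of $z$, on which $0<v_1<Ch$. These balls lie in $D_1$ and have bounded overlap. By (A.8), their number is at most $Ch^{1-d}$. □
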